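\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textbf{Existence and rigidity of Archimedean copula models for series and parallel systems under random shock}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Systems under random shock have been compared by assigning an Archimedean copula to the shocked vector $(I_1X_1,\dots,I_nX_n)$, where the Bernoulli vector $I$ is independent of the lifetime vector $X$. We ask when such a vector exists. For continuous lifetimes and survival probabilities in $(0,1)$, we determine all admissible generators, in every dimension and for both the copula and the survival copula. No completely monotone generator is admissible except that of independence. Dependent lifetimes are nevertheless possible. If two components can survive the shock together, such lifetimes come from an exponential function multiplied by a periodic one, and they require an arithmetic relation among the survival probabilities. For mutually independent shocks we prove two sharp quantitative results. With a common survival probability, the largest effect of the dependence on the reliability of a coherent system decays exponentially in $n$, at an explicit rate. If the copula only has to fit within $\eps$, we find the largest possible dependence among the lifetimes up to constant factors. For almost all survival probabilities it is $\eps^{\gamma+o(1)}$, where $\gamma=n(n-1)/(n^2-n+1)$.

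\subsection*{Keywords}
Archimedean copula; random shock; coherent system; almost lack of memory; Diophantine approximation.\\[4pt]
\textbf{2020 MSC Classification:} 62H05; 62E10; 90B25; 60E15.

\section{Introduction}
The lifetime of a series system is the minimum of its component lifetimes $X_1,\dots,X_n$, and that of a parallel system is the maximum. Archimedean copulas are a standard tool for comparing such systems when the components are dependent; see \citet{LF} and, for recent results on more general systems, \citet{AHO} and \citet{To}. A random shock is represented by Bernoulli variables $I_i$ with means $p_i$, independent of the lifetimes, so that component $i$ lives for time $Z_i=I_iX_i$. One can put the copula on $X$ and then apply the shock, as in \citet{PKP}. \citet{IG}, building on \citet{ANB}, put the copula on $Z$ itself. This gives the convenient formulas
\begin{equation}\label{formulas}
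\PP(Z_{1:n}>x)=\phi\Big(\sum_{i}\psi\big(p_i\bar F_i(x)\big)\Big),\qquad
\PP(Z_{n:n}\le x)=\phi\Big(\sum_{i}\psi\big(1-p_i\bar F_i(x)\big)\Big),
\end{equation}
for a survival copula and a copula respectively, with generator $\phi$ and inverse $\psi$.

The second formulation makes two demands on one vector. The shock must be independent of the lifetimes, and the zeros it creates must obey the same copula as the positive values. It is natural to ask \emph{which generators meet both demands, and how dependent the lifetimes can then be}. We have not found this question in the literature.

We answer it for every generator, allowing the shocks to depend on one another (Theorems \ref{series} and \ref{parallel}). In particular, the Clayton, Gumbel and other frailty copulas are all impossible, apart from independence. There is, however, an infinite-dimensional family of models with dependent lifetimes. When the shocks are mutually independent, we also determine how fast the effect of this dependence vanishes in large systems with equal $p_i$ (Theorem \ref{large}), and how much dependence an approximate fit permits (Theorem \ref{stable}).

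The closest earlier result known to us is that of \citet{La}, who showed that a Markov chain of length at least three with an Archimedean copula has independent terms. There the generator satisfies Cauchy's equation for all shifts. A shock supplies only finitely many shifts, and in the parallel case only on a bounded interval, so other solutions appear. We use several known ideas. Conditioning an Archimedean vector on exceedances shifts its generator \citep{Ch,Ho}. Lack of memory at a single point was studied by \citet{CD}, at two incommensurable points by \citet{MT}, and in an approximate form by \citet{YY}. Periodicity on a bounded interval goes back to \citet{FW}. Different mechanisms for creating zeros in copula models are discussed by \citet{Ha}.

The rest of the article is arranged as follows. Section 2 gives definitions and lemmas. Section 3 treats the case in which the copula fits exactly, and Section 4 the case in which it fits approximately. Section 5 applies the results to the models in use, and Section 6 concludes.

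\section{Preliminaries}
Throughout, $n\ge2$, $N=\{1,\dots,n\}$ and $p\in(0,1)^n$. For $S\subseteq N$, a subscript denotes a sum and a superscript a product: $a_S=\sum_{i\in S}a_i$ and $p^S=\prod_{i\in S}p_i$. We put $\nabla_s\phi(t)=\phi(t)-\phi(t+s)$ and $\nabla^S_t=\prod_{i\in S}\nabla_{t_i}$. Real numbers are \emph{commensurable} if they all lie in $h\ZZ$ for some $h>0$.

\begin{definition}
A \emph{generator} is a continuous function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi(\infty)=0$ that is $n$-monotone. This means that on $(0,\infty)$ we have $(-1)^k\phi^{(k)}\ge0$ for $k\le n-2$, and $(-1)^{n-2}\phi^{(n-2)}$ is non-increasing and convex. With $\psi(u)=\inf\{t:\phi(t)\le u\}$, its copula is $C_\phi(u)=\phi(\sum_i\psi(u_i))$.
\end{definition}

Rescaling the argument of $\phi$ does not change $C_\phi$. Also, $C_\phi$ is the independence copula exactly when $\phi$ is exponential, that is, $\phi(t)=e^{-\lambda t}$.

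\begin{lemma}[\citealp{MN}]\label{mn}
For every generator $\phi$ there is a positive random vector $T$ with $\PP(T_i>t_i,\ i\in N)=\phi(t_N)$ for $t_i\ge0$. Moreover, $\phi(t)=\EE(1-t/R)_+^{n-1}$ with $R=T_1+\dots+T_n$.
\end{lemma}

We write $T\sim\phi$. By inclusion and exclusion, $\PP(T_i<t_i,\ i\in S)=\nabla_t^S\phi(0)$.

\begin{definition}\label{model}
A \emph{shock model} consists of a positive random vector $X$ with continuous marginal distribution functions $F_i=1-\bar F_i$, and a vector $I\in\{0,1\}^n$, independent of $X$, with $\PP(I_i=1)=p_i$. Let $Z_i=I_iX_i$ have distribution function $G_i=1-\bar G_i$. The model is of \emph{series type} with generator $\phi$ if
\begin{equation}\label{defS}
\PP(Z_i>z_i,\ i\in N)=C_\phi\big(\bar G_1(z_1),\dots,\bar G_n(z_n)\big)\quad\text{for all }z\in\mathbb R^n,
\end{equation}
and of \emph{parallel type} with generator $\phi$ if
\begin{equation}\label{defP}
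\PP(Z_i\le z_i,\ i\in N)=C_\phi\big(G_1(z_1),\dots,G_n(z_n)\big)\quad\text{for all }z\in\mathbb R^n.
\end{equation}
It is \emph{degenerate} if almost surely at most one $I_i$ equals $1$.
\end{definition}

These are the two assumptions behind \eqref{formulas}. We restate them in terms of the generator.

For the series type, put $a_i=\psi(p_i)$, and call $x_i,t_i\in[0,\infty]$ \emph{linked} if $p_i\bar F_i(x_i)=\phi(a_i+t_i)$. Then \eqref{defS} says that, for all non-empty $S$ and all linked values,
\begin{equation}\label{S}
\PP(I_i=1,\ i\in S)\,\PP(X_i>x_i,\ i\in S)=\phi(a_S+t_S).
\end{equation}
For the parallel type, put $b_i=\psi(1-p_i)$, and call $x_i\in[0,\infty]$ and $t_i\in[0,b_i]$ linked if $p_i\bar F_i(x_i)=1-\phi(t_i)$. By inclusion and exclusion, \eqref{defP} says that, for all non-empty $S$ and all linked values,
\begin{equation}\label{P}
\PP(I_i=1,\ i\in S)\,\PP(X_i>x_i,\ i\in S)=\nabla_t^S\phi(0).
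\end{equation}
In both cases, by continuity, every $t_i$ is linked to some $x_i$ and conversely.

\begin{definition}
A generator $g$ is \emph{memoryless at} $d>0$ if $g(d)>0$ and $g(t+d)=g(d)g(t)$ for all $t\ge0$.
\end{definition}

This is the almost-lack-of-memory property of \citet{CD}. The next lemma is a multiplicative form of the periodicity argument of \citet{FW}.

\begin{lemma}\label{period}
Let $d_1,\dots,d_n>0$ and $d_N\le B\le\infty$. Let $f:[0,B)\to(0,\infty)$ be non-increasing, with $f(t+d_j)=\rho_jf(t)$ whenever $t+d_j<B$. Then $f(t)=e^{-\lambda t}Q(t)$, where $\lambda\ge0$ and $Q$ is a positive bounded function on $\mathbb R$ having every $d_j$ as a period.
\end{lemma}

\begin{proof}
Extend $f$ to $\mathbb R$ by the rule $f(t+d_1)=\rho_1f(t)$. For $j\ne1$, the function $f(t+d_j)-\rho_jf(t)$ obeys the same rule and vanishes on $[0,d_1)$, so it vanishes everywhere. Define $\lambda$ by $\rho_1=e^{-\lambda d_1}$. Then $Q(t)=e^{\lambda t}f(t)$ has period $d_1$ and lies between two positive constants. Since $Q(t+d_j)=\rho_je^{\lambda d_j}Q(t)$, the factor $\rho_je^{\lambda d_j}$ must be $1$.
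\end{proof}

Thus a generator that is memoryless at $d_1,\dots,d_n$ equals $e^{-\lambda t}Q(t)$, with $\lambda>0$ and $Q$ continuous. If the $d_j$ are not commensurable, the periods of $Q$ are dense and the generator is exponential. Otherwise they generate a group $h\ZZ$, and after rescaling the following lemma lists all possibilities.

\begin{lemma}\label{fourier}
The generators $g(t)=e^{-t}Q(t)$ with $Q$ of period $h$ are exactly the functions
\[
g(t)=\frac1{(n-1)!}\int_t^\infty(s-t)^{n-1}e^{-s}\,\nu(ds),
\]
where $\nu$ is a non-negative $h$-periodic measure, normalized so that $g(0)=1$. With $\mu_k=1-2\pi\ii k/h$, each of them satisfies
\[
g(t)=\sum_{k\in\ZZ}c_ke^{-\mu_kt},\qquad |c_k|\le c_0|\mu_k|^{-n},\qquad c_0\le e^h.
\]
\end{lemma}

\begin{proof}
Each such integral is $n$-monotone and has the required form. Conversely, in the sense of distributions, $(-1)^ng^{(n)}=e^{-t}(1-\frac d{dt})^nQ$ is non-negative on $(0,\infty)$. So $\nu=(1-\frac d{dt})^nQ$ is a non-negative periodic measure. The corresponding integral differs from $g$ by a polynomial that tends to zero at infinity, so it equals $g$. If $c_k$ are the Fourier coefficients of $Q$, those of $\nu$ are $\mu_k^nc_k$, and positivity gives $|\mu_k^nc_k|\le c_0$. Finally, $Q\le e^h$ on $[0,h]$.
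\end{proof}

A useful member of this class is
\begin{equation}\label{sine}
g_{\eta,\xi}(t)=e^{-t}(1+\eta\sin\xi t),\qquad \xi>0,\quad 0<\eta\le(1+\xi)^{-n}.
\end{equation}
It is a generator, because $(-1)^mg_{\eta,\xi}^{(m)}(t)\ge e^{-t}(1-\eta|1-\ii\xi|^m)>0$ for $m\le n$. It is memoryless at every positive multiple of $2\pi/\xi$.

\section{Main results for the exact case}
The first theorem finds all non-degenerate models of series type. No smoothness beyond $n$-monotonicity is assumed, and the shocks may depend on one another.

\begin{theorem}\label{series}
Let $\phi$ be a generator and $a_i=\psi(p_i)$. A non-degenerate shock model of series type with generator $\phi$ exists if and only if there are a generator $g$ and a number $w>0$ such that

$(i)$ $g$ is memoryless at $a_1,\dots,a_n$;

$(ii)$ $\phi=wg$ on $[\min_ia_i,\infty)$.

\noindent In that case the $F_i$ may be chosen freely. In every such model, $X$ has survival copula $C_g$ and
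\begin{equation}\label{shocks}
\PP(I_i=1,\ i\in S)=w\prod_{i\in S}\frac{p_i}{w}\qquad(S\ne\emptyset).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that a non-degenerate model exists, and consider the generators $g_i(t)=\phi(a_i+t)/p_i$. The link reads $\bar F_i(x_i)=g_i(t_i)$. Taking all $x_i=t_i=0$ in \eqref{S} gives $\PP(I_i=1,\ i\in S)=\phi(a_S)$. Taking $S=\{i,j\}$ and $x_j=t_j=0$ then gives
\begin{equation}\label{pair}
\phi(a_i+a_j+t)=\phi(a_i+a_j)\,g_i(t)\qquad(i\ne j,\ t\ge0).
\end{equation}
Equivalently, $g_i(t+a_j)=g_i(a_j)g_i(t)$. By non-degeneracy, $g_i(a_j)>0$ for some pair $i\neq j$. Hence $g_i(ma_j)>0$ for all integers $m\ge1$, and $\phi$ never vanishes. Exchanging $i$ and $j$ in \eqref{pair} now shows that all the $g_i$ equal one generator $g$, which satisfies $(i)$. Also $\phi(a_i+t)=p_ig(a_i+t)/g(a_i)$, and choosing the least $a_i$ gives $(ii)$.

Now assume $(i)$ and $(ii)$. Then $g(a_i)=p_i/w$, and the link reads $\bar F_i(x_i)=g(t_i)$. The right side of \eqref{S} equals $w\prod_{i\in S}(p_i/w)\,g(t_S)$. So \eqref{S} holds exactly when $I$ satisfies \eqref{shocks} and $X$ has survival copula $C_g$. The indicators $\mathbf 1\{T_i>a_i\}$, with $T\sim\phi$, satisfy \eqref{shocks}. Taking $X$ independent of them gives a model, and it is non-degenerate by \eqref{shocks}.
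\end{proof}

In the parallel type, the model sees $\phi$ only on a bounded interval. The functional equation now concerns its derivative.

\begin{theorem}\label{parallel}
Let $\phi$ be a generator, $b_i=\psi(1-p_i)$ and $B=b_N$. A non-degenerate shock model of parallel type with generator $\phi$ exists if and only if there are a generator $g$ and a number $w>0$ such that

$(i)$ $g$ is memoryless at $b_1,\dots,b_n$;

$(ii)$ $1-\phi=w(1-g)$ on $[0,B]$.

\noindent In that case the $F_i$ may be chosen freely. In every such model \eqref{shocks} holds and, for $T\sim g$ and linked values,
\begin{equation}\label{cond}
\PP(X_i>x_i,\ i\in S)=\PP(T_i<t_i,\ i\in S\mid T_j<b_j,\ j\in N).
\end{equation}
The lifetimes are independent if and only if $g$ is exponential.
\end{theorem}

\begin{proof}
Suppose that a model exists. For $A\subset N$ and $i\notin A$, compute $\PP(Z_i>x_i;\ Z_j=0,\ j\in A)$ from \eqref{defP}, and again from the independence of $I$ and $X$. This gives a constant $c_{i,A}$ with
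\[
\phi(b_A)-\phi(b_A+t)=c_{i,A}\,(1-\phi(t))\qquad(0\le t\le b_i).
\]
Let $-f$ be the right derivative of the convex function $\phi$. Then $f$ is non-increasing and right-continuous, and it is positive wherever $\phi$ is. We have $f(b_A+t)=c_{i,A}f(t)$ for $0<t<b_i$.

Take $A=\{j\}$ and let $t\downarrow0$. Since $0<f(b_j)<\infty$, the limit $f(0):=f(0+)$ is finite. Hence $c_{i,A}=f(b_A)/f(0)$ for all $A$. Put $\rho_j=f(b_j)/f(0)>0$. If $n\ge3$, then $f$ is continuous, and letting $t\uparrow b_i$ shows inductively that $f(b_A)=\rho^Af(0)$. If $n=2$, only $|A|\le1$ occurs and this identity is trivial. Therefore
\[
f(b_A+s)=\rho^Af(s)\qquad(i\notin A,\ 0\le s<b_i).
\]
Every $t\in[0,B)$ has the form $b_A+s$ with such $i,A,s$, so $f>0$ on $[0,B)$. If $t<B-b_j$, we can also arrange that $j\notin A\cup\{i\}$, and then $f(t+b_j)=\rho_jf(t)$. By Lemma \ref{period}, $f(t)=e^{-\lambda t}Q(t)$ on $[0,B)$, where $Q$ has periods $b_1,\dots,b_n$.

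If $\lambda=0$, the monotone function $f$ is constant on $[0,B)$. Then $\phi$ is affine on $[0,B]$, and \eqref{P} gives $\PP(I_i=I_j=1)=\nabla_{b_i}\nabla_{b_j}\phi(0)=0$ for $i\neq j$. So in a non-degenerate model $\lambda>0$. Define
\[
w=\int_0^\infty e^{-\lambda s}Q(s)\,ds,\qquad g(t)=\frac1w\int_t^\infty e^{-\lambda s}Q(s)\,ds.
\]
Then $(ii)$ holds, $g>0$, and $g(t+b_j)=e^{-\lambda b_j}g(t)$. By $(ii)$, $g$ is $n$-monotone on $(0,B)$, and hence on every interval $(mb_1,mb_1+B)$, $m=0,1,\dots$. These open intervals cover $(0,\infty)$ and $n$-monotonicity is a local property. So $g$ is a generator satisfying $(i)$.

Now assume $(i)$ and $(ii)$, and put $q_i=1-g(b_i)=p_i/w$. Then $\nabla_{b_i}g=q_ig$, and the link reads $\bar F_i(x_i)=(1-g(t_i))/q_i$. The right side of \eqref{P} is $w\nabla^S_tg(0)$, and the right side of \eqref{cond} is $\nabla^S_tg(0)/q^S$. At $t=b$ the former equals $wq^S$. Hence \eqref{P} is equivalent to \eqref{shocks} together with \eqref{cond}.

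Both laws can be realized. For $I$, take $\mathbf 1\{T^*_i<b_i\}$ with $T^*\sim\phi$. Under the conditioning in \eqref{cond}, each $V_i=(1-g(T_i))/q_i$ is uniform on $(0,1)$, so we may take $X_i=F_i^{-1}(1-V_i)$, independently of $I$.

If $g$ is exponential, \eqref{cond} factorizes. Conversely, independence of $X_1$ and $X_2$ gives $g(s+t)=g(s)g(t)$ for $s\le b_1$ and $t\le b_2$. By $(i)$ this extends to all $s,t\ge0$, so $g$ is exponential.
\end{proof}

\begin{remark}\label{degenerate}
(i) By \eqref{shocks}, the shocks are mutually independent exactly when $w=1$. For $w<1$, a common shock destroys all components with probability $1-w$, and otherwise they survive independently.

(ii) Degenerate models require $\sum_ip_i\le1$. By \eqref{S}, one of series type exists exactly when $\phi(a_i+a_j)=0$ for all $i\ne j$. By \eqref{P} and the last proof, one of parallel type exists exactly when $\phi$ is affine on $[0,B]$. In both cases $X$ is arbitrary, because no two of its coordinates are ever observed together. This completes the classification.
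\end{remark}

The shape conditions used in stochastic comparisons leave no room for a periodic factor.

\begin{corollary}\label{shape}
Consider a non-degenerate shock model with generator $\phi$. Suppose that either

$(i)$ it is of series type, and $\phi$ is log-convex or log-concave; or

$(ii)$ it is of parallel type, and $-\phi'$ is log-convex or log-concave on $(0,B)$.

\noindent Then the lifetimes are independent. If $\phi$ is also real-analytic on $(0,\infty)$, then $\phi$ is exponential. In particular, a completely monotone generator that is not exponential belongs to no shock model of either type.
\end{corollary}

\begin{proof}
By the two theorems, $\lambda t+\log\phi(t)$ in case $(i)$, or $\lambda t+\log(-\phi'(t))$ in case $(ii)$, agrees with a periodic function on an interval longer than the period. Being convex or concave, it is constant there. Hence $g(t)=e^{-\lambda t}$ and the lifetimes are independent.

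It follows that $\phi$ equals $we^{-\lambda t}$ or $1-w+we^{-\lambda t}$ on an interval. If $\phi$ is analytic, this holds on $(0,\infty)$, and $\phi(0)=1$, $\phi(\infty)=0$ force $w=1$. For a completely monotone generator, $\phi$ and $-\phi'$ are Laplace transforms, so they are analytic and log-convex. Such a generator is positive and strictly convex, which also excludes degenerate models.
\end{proof}

If the generator may be chosen freely, dependence becomes a question about the arithmetic of $p$.

\begin{corollary}\label{arith}
$(i)$ A non-degenerate model of series type with dependent lifetimes exists if and only if the numbers $\log(p_i/p_j)$ are commensurable.

$(ii)$ A model of series (parallel) type with mutually independent shocks and dependent lifetimes exists if and only if the numbers $\log p_i$ (the numbers $\log(1-p_i)$) are commensurable.

$(iii)$ If $n\ge3$, then for Lebesgue-almost every $p$, all non-degenerate models of either type have independent lifetimes.
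\end{corollary}

\begin{proof}
Dependent lifetimes require a non-exponential $g$, so the $a_i$, or the $b_i$, are commensurable. Hence there are $q\in(0,1)$ and positive integers $k_i$ with $p_i=wq^{k_i}$ in the series type, and $p_i=w(1-q^{k_i})$ in the parallel type. This proves necessity in $(i)$ and, with $w=1$, in $(ii)$. It also confines $p$ to countably many smooth two-parameter families, which proves $(iii)$.

For sufficiency in $(ii)$, let the logarithms lie in $h\ZZ$ and take $\phi=g=g_{\eta,2\pi/h}$. For $(i)$, let all $\log(p_i/p_j)$ lie in $h\ZZ$. Dividing $h$ by an integer, we may assume that $w=e^h\max_ip_i\le1$. Take $\phi(t)=wg_{\eta,2\pi/h}(t)+(1-w)(1-t/h)_+^{n-1}$. Then $a_i=\log(w/p_i)$ is a positive multiple of $h$, and Theorem \ref{series} applies.
\end{proof}

\begin{example}\label{lattice}
Let every $p_i$ equal $q$, and take
\[
\phi(t)=g(t)=c\sum_{m\ge1}q^m(m-t)_+^{n-1},
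\]
with $c$ chosen so that $g(0)=1$. Then $g(t+1)=qg(t)$, so $X\sim g$ with independent shocks is a model of series type. By Lemma \ref{mn}, $X_1+\dots+X_n$ is almost surely an integer. The law of $X$ is therefore singular, in every dimension.
\end{example}

In view of this example, one may ask whether such dependence can matter to a large system. Let the shocks be mutually independent with a common survival probability $q$, and fix a type. Put
\[
h=-\log q,\ \ J=[h,\infty]\quad\text{(series)},\qquad h=-\log(1-q),\ \ J=[0,h]\quad\text{(parallel)}.
\]
Compare the reliability of a coherent system with component lifetimes $Z_1,\dots,Z_n$ to its reliability with independent components having the same marginals. Let $E_n$ be the supremum of the absolute difference over all models of the given type, all coherent systems and all times.

\begin{theorem}\label{large}
In this setting, with $\mu_k=1-2\pi\ii k/h$,
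\[
\lim_{n\to\infty}E_n^{1/n}=\kappa:=\max_{k\ge1}\,\max_{s\in J}\frac{e^{-s}+|1-e^{-\mu_ks}|}{|\mu_k|}<1.
\]
The same limit is obtained from $k$-out-of-$n$ systems with identically distributed components.
\end{theorem}

\begin{proof}
Let $\kappa_k$ be the inner maximum. The quotient equals $|\int_s^\infty e^{-\mu_kt}dt|+|\int_0^se^{-\mu_kt}dt|$. It is continuous and less than $1$ on $[0,\infty]$, so $\kappa_k<1$. Taking for $s$ an odd multiple of $h/(2k)$ in $J$ shows that $\kappa_k>1/|\mu_k|$. Also $\kappa_k\le3/|\mu_k|$. Hence $\kappa$ is attained and $\kappa<1$.

\emph{Upper bound.} Here $w=1$. Rescale so that $a_i=h$, or $b_i=h$; then $g$ is as in Lemma \ref{fourier}. By \eqref{S} and \eqref{P}, the component states at a given time are distributed as the indicators $\mathbf 1\{T_i>s_i\}$, or as their complements, where $T\sim g$ and $s_i\in J$. The probability that $T_i>s_i$ exactly for $i\in S$ is
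\[
\sum_{k\in\ZZ}c_k\prod_{i\in S}e^{-\mu_ks_i}\prod_{i\notin S}(1-e^{-\mu_ks_i}).
\]
For $k\ne0$, the absolute values of the $k$th terms, summed over $S$, total at most $c_0\kappa_{|k|}^n$. Put $\sigma=2\sum_{k\ge1}\kappa_k^n$. Since $\sum_kc_k=1$, we also have $|1-c_0|\le c_0\sigma$.

So the law of the indicators is within $2c_0\sigma$, in $\ell^1$, of the product law with means $e^{-s_i}$. The probability of any event differs by at most $c_0\sigma$ under the two laws. In particular, $|g(s_i)-e^{-s_i}|\le c_0\sigma$. Correcting the $n$ means one at a time gives
\[
E_n\le(n+1)c_0\sigma\le2(n+1)e^h\kappa^{n-2}\sum_{k\ge1}\kappa_k^2.
\]

\emph{Lower bound.} Let $k$ and $s$ attain $\kappa$, and put $\mu=\mu_k$. Then $\kappa|\mu|>1$, so $0<s<\infty$. Write $\pi_m(v)=\binom nmv^m(1-v)^{n-m}$. Since $\sum_m|\pi_m(e^{-\mu s})|=(\kappa|\mu|)^n$, some $m$ satisfies $|\pi_m(e^{-\mu s})|\ge(\kappa|\mu|)^n/(n+1)$. Choose $\alpha\in\mathbb C$ with $|\alpha|=|\mu|^{-n}/3$ and $\alpha\,\pi_m(e^{-\mu s})>0$, and let
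\[
g(t)=e^{-t}+\operatorname{Re}\big(\alpha(e^{-\mu t}-e^{-t})\big).
\]
For $j\le n$ we have $(-1)^jg^{(j)}(t)\ge e^{-t}/3$. So $g$ is a generator, memoryless at $h$, with $g(h)=e^{-h}$. Take the model with $\phi=g$ and equal marginals, at a time when all $s_i=s$. The number $M$ of indices with $T_i>s$ satisfies
\[
\PP(M=m)=(1-\operatorname{Re}\alpha)\,\pi_m(e^{-s})+\alpha\,\pi_m(e^{-\mu s}).
\]
As $|g(s)-e^{-s}|\le2|\alpha|$, we have $|\pi_m(g(s))-\pi_m(e^{-s})|\le2n|\alpha|$. Hence
\[
\PP(M=m)-\pi_m(g(s))\ge\frac{\kappa^n}{3(n+1)}-\frac{2n+1}{3|\mu|^n}\ge\frac{\kappa^n}{4(n+1)}
\]
for large $n$. One of the events $\{M\ge m\}$ and $\{M\ge m+1\}$ carries at least half of this discrepancy. That event describes the working, or the failure, of a system of $k$-out-of-$n$ type.
\end{proof}

\begin{example}
For the series type, $\kappa\le(1+2q)/|\mu_1|$. When $q=0.9$, this gives $\kappa<0.047$.
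\end{example}

\section{Main results for the approximate case}
A copula that is excluded by Section 3 might still fit a shock model closely. This section determines how much dependence can be gained in that way. Throughout it, \emph{the shocks are mutually independent}, and $n$, $p$ and the type are fixed. The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on these data.

Call a shock model \emph{$\eps$-close} to the type if, for some generator, the two sides of \eqref{defS}, or of \eqref{defP}, differ by at most $\eps$ for all $z$. Define
\[
\dep(X)=\sup_x\Big|\PP(X_i>x_i,\ i\in N)-\prod_i\bar F_i(x_i)\Big|,
\]
and let $\Omega(\eps)$ be the supremum of $\dep(X)$ over all $\eps$-close models.

Put $r_i=p_i$ for the series type and $r_i=1-p_i$ for the parallel type. Let $\ell_i=-\log r_i$, and number the components so that $h:=\ell_1=\min_i\ell_i$. With the convention $\eps/0=\infty$, define
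\[
\Delta_k=\max_j\dist(k\ell_j/h,\ZZ),\qquad \omega(\eps)=\sup_{k\ge1}\min\Big\{\frac1{k^n},\frac{\eps}{\Delta_k}\Big\}.
\]
Note that $\min(\eps,1)\le\omega(\eps)\le1$, and that $\omega(L\eps)\le L\omega(\eps)$ for $L\ge1$.

The main step is a quantitative form of Lemma \ref{period}. Its last part uses smoothing by a kernel with compactly supported Fourier transform, a classical device.

\begin{lemma}\label{approx}
Let $g$ be a generator, $0<d_1=\min_jd_j$ and $d_N\le B\le\infty$. Suppose that
\[
|g(t+d_j)-r_jg(t)|\le\eps\qquad\text{whenever }t\ge0\text{ and }t+d_j\le B.
\]
Then, with $\lambda=h/d_1$, we have $|g(t)-e^{-\lambda t}|\le K\omega(\eps)$ on $[0,B]$.
\end{lemma}

\begin{proof}
Rescale so that $d_1=h$ and $\lambda=1$. Write $\omega=\omega(\eps)$. We may assume that $\eps$ is smaller than a fixed constant, since otherwise the claim is trivial. Iterating the hypothesis for $j=1$ gives
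\begin{equation}\label{iterate}
|g(t+mh)-e^{-mh}g(t)|\le\frac{\eps}{1-r_1}\qquad(m=0,1,\dots;\ t\ge0,\ t+mh\le B).
\end{equation}

\emph{Step 1: a periodic approximation.} Fix a smooth function $\chi\ge0$, supported in $[h/4,7h/4]$, with $\sum_{m\in\ZZ}\chi(t+mh)=1$. Its support lies in $[0,B]$. Define the $h$-periodic function
\[
Q(t)=\sum_{m\in\ZZ}\chi(t+mh)\,e^{t+mh}g(t+mh).
\]
Let $t\in[0,B]$, and let $s\in t+h\ZZ$ lie in the support of $\chi$. By \eqref{iterate}, $g(t)=e^{s-t}g(s)+O(\eps)$, whichever of $s$ and $t$ is larger. Averaging with the weights $\chi(s)$ gives
\begin{equation}\label{gQ}
g(t)=e^{-t}Q(t)+O(\eps)\qquad\text{on }[0,B].
\end{equation}

Consider the functions $s\mapsto\chi(s)e^s(1-s/R)_+^{n-1}$ for $R>0$. They vanish when $R\le h/4$. For $R>h/4$ they are uniformly bounded and uniformly Lipschitz, and their $n$th derivatives are measures of uniformly bounded total variation. By Lemma \ref{mn}, $\chi(s)e^sg(s)$ is a mixture of them. So $Q$ is bounded by $K$ and $K$-Lipschitz, and its Fourier coefficients satisfy
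\begin{equation}\label{decay}
|c_k|\le K|k|^{-n}\qquad(k\ne0).
\end{equation}
On $[0,h]$ we have $g\ge g(h)\ge r_1-\eps$, so \eqref{gQ} gives $c_0\ge r_1/2$.

\emph{Step 2: approximate periods.} Let $j\ne1$ and $t\in[0,h]$, so that $t+d_j\le B$. The hypothesis and \eqref{gQ} give $e^{-d_j}Q(t+d_j)=r_jQ(t)+O(\eps)$. By periodicity this holds for all $t$. Averaging over a period gives $e^{-d_j}=r_j+O(\eps)$, so $d_j=\ell_j+O(\eps)$. Since $Q$ is bounded and Lipschitz,
\begin{equation}\label{almost}
|Q(t+\ell_j)-Q(t)|\le K\eps\qquad(t\in\mathbb R,\ j\in N).
\end{equation}

\emph{Step 3: averaging over these periods.} Put $\delta=\eps/\omega\le1$. On $\mathbb R/\ZZ$, let $\vartheta(x)=2\delta^{-1/2}\cos(2\pi x/\delta)$ for $|x|\le\delta/4$, and $\vartheta(x)=0$ elsewhere. Then $\|\vartheta\|_2=1$ and $\|\vartheta'\|_2=2\pi/\delta$. By Parseval's identity, $\PP(M=m)=|\hat\vartheta(m)|^2$ defines an integer random variable with $\EE M^2=\delta^{-2}$. Also
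\[
\EE e^{2\pi\ii Mx}=\int\vartheta(y+x)\vartheta(y)\,dy=0\qquad\text{if }\dist(x,\ZZ)\ge\delta/2.
\]
Take independent copies $M_1,\dots,M_n$, and set $\tilde Q(t)=\EE\,Q(t+\sum_jM_j\ell_j)$. By \eqref{almost}, $|\tilde Q-Q|\le Kn\eps/\delta=O(\omega)$.

The $k$th Fourier coefficient of $\tilde Q$ is $c_k\prod_j\EE e^{2\pi\ii M_jk\ell_j/h}$. It vanishes outside the set $\Lambda=\{k\in\ZZ:\Delta_k<\delta/2\}$, which contains $0$. If two elements of $\Lambda$ differ by $m\ge1$, then $\Delta_m<\delta$, so $\eps/\Delta_m>\omega$. The definition of $\omega$ then forces $m^{-n}\le\omega$. Thus the elements of $\Lambda$ are at least $\omega^{-1/n}$ apart, and \eqref{decay} gives
\[
|\tilde Q-c_0|\le K\sum_{k\in\Lambda\setminus\{0\}}|k|^{-n}\le2K\omega\sum_{m\ge1}m^{-n}=O(\omega).
\]
Hence $Q=c_0+O(\omega)$. By \eqref{gQ}, $Q(0)=1+O(\eps)$. So $Q=1+O(\omega)$, and \eqref{gQ} completes the proof.
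\end{proof}

The next theorem gives the order of $\Omega$ for every $p$, with no arithmetic hypothesis.

\begin{theorem}\label{stable}
Let the shocks be mutually independent. For either type and every $p\in(0,1)^n$, there is a constant $K=K(n,p)$ such that
\[
K^{-1}\omega(\eps)\le\Omega(\eps)\le K\omega(\eps)\qquad(0<\eps\le1).
\]
\end{theorem}

\begin{proof}
Write $\omega=\omega(\eps)$.

\emph{Upper bound, series type.} Now \eqref{S} holds up to an error $\eps$. Put $g_i(t)=\phi(a_i+t)/p_i$. Taking $S=\{i,j\}$ and $x_j=t_j=0$ gives
\[
|\phi(a_i+a_j+t)-p_ip_jg_i(t)|\le\eps\qquad(i\ne j).
\]
So $g_i=g_j+O(\eps)$, and $g_i(t+a_j)=p_jg_i(t)+O(\eps)$ for $i\neq j$. Together these give $g_1(t+a_j)=p_jg_1(t)+O(\eps)$ for every $j$, including $j=1$. Lemma \ref{approx}, with $d_j=a_j$ and $B=\infty$, yields $g_i(t)=e^{-\lambda t}+O(\omega)$ for all $i$. For linked values,
\[
p^N\PP(X_i>x_i,\ i\in N)=p_1g_1(a_2+\dots+a_n+t_N)+O(\eps)=p^Ng_1(t_N)+O(\eps).
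\]
Since $g_1(t_N)=\prod_ig_i(t_i)+O(\omega)$ and $g_i(t_i)=\bar F_i(x_i)$, we get $\dep(X)=O(\omega)$.

\emph{Upper bound, parallel type.} For $i\notin A$ we have $\PP(Z_i\le x_i;\ Z_j=0,\ j\in A)=r^AG_i(x_i)$. Hence $|\phi(b_A+s)-r^A\phi(s)|\le\eps$ for $s\in[0,b_i]$. Decomposing $t$ as in the proof of Theorem \ref{parallel} gives $|\phi(t+b_j)-r_j\phi(t)|\le2\eps$ for $t+b_j\le b_N$. By Lemma \ref{approx}, $\phi(t)=e^{-\lambda t}+O(\omega)$ on $[0,b_N]$. Equation \eqref{P} holds up to $2^n\eps$, so
\[
p^N\PP(X_i>x_i,\ i\in N)=\prod_i(1-\phi(t_i))+O(\omega)=p^N\prod_i\bar F_i(x_i)+O(\omega).
\]

\emph{Lower bound.} Choose $k$ with $m_k:=\min\{k^{-n},\eps/\Delta_k\}\ge\omega/2$. Let $0<c\le(1+2\pi/h)^{-n}$ be a constant to be fixed below; the $O$-terms will not depend on it. Put $\eta=cm_k$ and $\xi=2\pi k/h$. Take $\phi=g_{\eta,\xi}$ from \eqref{sine}, and $T\sim\phi$. For all $t\ge0$,
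\begin{equation}\label{defect}
|\phi(t+\ell_j)-r_j\phi(t)|\le2\pi\eta\Delta_k\le2\pi c\eps.
\end{equation}
At $t_0=h/(4k)$,
\begin{equation}\label{gap}
\phi(t_0)^2-\phi(2t_0)=e^{-2t_0}\big((1+\eta)^2-1\big)\ge ce^{-h/2}\omega.
\end{equation}

For the series type, take $X=T$ with independent shocks, and compare $Z$ with $Z_i^*=(T_i-\ell_i)_+$. The vector $Z^*$ has survival copula $C_\phi$. For $x_i\ge0$, \eqref{defect} gives
\[
\PP(Z_i>x_i,\ i\in S)=p^S\phi(x_S)=\phi(\ell_S+x_S)+O(c\eps)=\PP(Z_i^*>x_i,\ i\in S)+O(c\eps).
\]
By \eqref{gap}, $\dep(X)\ge ce^{-h/2}\omega$.

For the parallel type, \eqref{defect} says that $\nabla_{\ell_j}\phi=p_j\phi+O(c\eps)$ uniformly. Hence, for $t_i\in[0,\ell_i]$,
\[
\PP(T_i<t_i,\ i\in S;\ T_j<\ell_j,\ j\notin S)=p^{N\setminus S}\,\PP(T_i<t_i,\ i\in S)+O(c\eps).
\]
In particular, the event $\{T_j<\ell_j,\ j\in N\}$ has probability $p^N+O(c\eps)$, which exceeds $p^N/2$ for small $c$. Let $T'$ have the law of $T$ given this event. Take $X_i=\ell_i-T'_i$ with independent shocks. Then
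\begin{equation}\label{Tprime}
p^S\,\PP(X_i>\ell_i-t_i,\ i\in S)=\PP(T_i<t_i,\ i\in S)+O(c\eps).
\end{equation}
So the joint survival probabilities of $Z$ are within $O(c\eps)$ of those of $Z_i^*=(\ell_i-T_i)_+$, and $Z^*$ has copula $C_\phi$. Apply \eqref{Tprime} at $t_0$ with $S=\{1\}$, $\{2\}$ and $\{1,2\}$. With \eqref{gap}, this gives $\dep(X)\ge c(e^{-h/2}\omega-K\eps)$.

A copula is $1$-Lipschitz in each argument. So in both cases the model is $O(c\eps)$-close to its type, and we fix $c$ so that it is $\eps$-close. By Dirichlet's approximation theorem, $\inf_k\Delta_k=0$, so $\omega(\eps)/\eps\to\infty$ as $\eps\to0$. This proves the lower bound for small $\eps$. It extends to $\eps\le1$ because $\Omega$ is non-decreasing and $\omega\le1$.
\end{proof}

\begin{corollary}\label{exponent}
Let the shocks be mutually independent, and put $\gamma=n(n-1)/(n^2-n+1)$. For either type:

$(i)$ $\Omega(\eps)\to0$ as $\eps\to0$ if and only if $\ell_1,\dots,\ell_n$ are not commensurable;

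$(ii)$ for every $p$, $\Omega(\eps)\ge\eps^\gamma/K$ for $0<\eps\le1$;

$(iii)$ for almost every $p$, $\Omega(\eps)=\eps^{\gamma+o(1)}$ as $\eps\to0$.
\end{corollary}

\begin{proof}
If the $\ell_j$ are commensurable, some $\Delta_k$ vanishes and $\omega(\eps)\ge k^{-n}$. Otherwise $\omega(\eps)\le\max\{L^{-n},\eps/\min_{k\le L}\Delta_k\}$ for every $L\ge1$, which proves $(i)$.

By Dirichlet's theorem, for every real $L\ge1$ there is an integer $k\in[1,L]$ with $\Delta_k\le L^{-1/(n-1)}$. Taking $L=\eps^{-\gamma/n}$ gives $\omega(\eps)\ge\eps^\gamma$, which proves $(ii)$.

Fix $\tau>1/(n-1)$. In a bounded region, the vectors $(\ell_j/h)_{j\ge2}$ with $\Delta_k\le k^{-\tau}$ have measure $O(k^{-\tau(n-1)})$. This is summable in $k$. By the Borel--Cantelli lemma, for almost every $p$ there is $c_\tau>0$ with $\Delta_k\ge c_\tau k^{-\tau}$ for all $k\ge1$. Then $\omega(\eps)\le(\eps/c_\tau)^{n/(n+\tau)}$. Letting $\tau\downarrow1/(n-1)$ along a sequence proves $(iii)$.
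\end{proof}

\begin{remark}
The typical exponent is $2/3$ for two components and $6/7$ for three. For the series type with a log-convex or log-concave generator, the bound improves to $\dep(X)=O(\eps)$ for every $p$. To see this, rescale so that $a_1=h$, and let $\eps$ be small. The function $t+\log g_1(t)$ is convex or concave, and it is $O(\eps)$ at $0$, $h$ and $2h$. It is therefore $O(\eps)$ on $[0,2h]$. Then \eqref{iterate} gives $g_1(t)=e^{-t}+O(\eps)$ for all $t$, which replaces Lemma \ref{approx} in the proof above.
\end{remark}

\section{Some applications}
In reliability theory, the results show which systems the formulas \eqref{formulas} describe. Examples 3.1--3.4 of \citet{IG} use Ali--Mikhail--Haq and Gumbel generators, together with
\[
\exp\{(1-e^t)/\theta\}\quad(0<\theta\le1),\qquad \exp\{1-(1+t)^\theta\}\quad(\theta>1).
\]
The first two are completely monotone for the parameters used there. The last two are analytic, positive and strictly convex, with $\phi$ and $-\phi'$ log-concave. By Corollary \ref{shape} and Remark \ref{degenerate}, applied to any two components, none of the vectors in these examples is a shock model in the sense of Definition \ref{model}.

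The series comparisons of that paper assume that $u\psi'(u)$ is monotone for one of the two generators. Since $u\psi'(u)=\phi(t)/\phi'(t)$ at $u=\phi(t)$, this means that the generator is log-convex or log-concave. The corresponding system, if it is a non-degenerate shock model, must have independent lifetimes. These conclusions concern the shock interpretation. They do not affect inequalities between the expressions in \eqref{formulas}, which still describe vectors with an Archimedean copula and atoms at zero.

The misfit can be substantial. Every shock model, even with dependent shocks, satisfies
\[
\PP(Z_1>x,\ Z_2>0)=u\,\PP(Z_1>0,\ Z_2>0),\qquad u=\bar F_1(x).
\]
So the uniform error in \eqref{defS} is at least $|C_\phi(p_1u,p_2)-uC_\phi(p_1,p_2)|/(1+u)$, where $C_\phi$ now denotes the bivariate margin. Example 3.3 of \citet{IG} has $p_1=0.6$, $p_2=0.4$ and a Gumbel copula with parameter $15$. At $u=2/3$ we have $C_\phi(0.4,0.4)>0.383$ and $C_\phi(0.6,0.4)\le0.4$. The error therefore exceeds $0.069$.

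One might weaken Definition \ref{model} and require only that each single $I_j$ be independent of $X$. The pattern of shocks may then carry information about the lifetimes. We do not classify such models, but an obstruction remains. In the series type,
\[
C_\phi(p_iu,p_j)=\PP(Z_i>x,\ Z_j>0)\le\PP(X_i>x,\ I_j=1)=p_ju,\qquad u=\bar F_i(x).
\]
For Clayton copulas with $\theta>0$ and Gumbel copulas with $\theta>1$, we have $C_\phi(v,p_j)/v\to1$ as $v\to0$. This forces $p_i\le p_j$ for all $i\ne j$, so all the $p_i$ must be equal. The example just discussed is thus excluded under the weaker definition too.

In actuarial science, $I_i$ records whether a claim occurs and $X_i$ is its size. Suppose that occurrence is independent of size. By Corollary \ref{shape}, a frailty copula for the claim amounts $I_iX_i$ must then be the independence copula. Frailty dependence should instead be placed on the sizes $X_i$. That model always exists, and the first formula in \eqref{formulas} is replaced by $\PP(I_1=\dots=I_n=1)\,\phi(\sum_i\psi(\bar F_i(x)))$.

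\section{Conclusion}
We have determined all Archimedean copulas and survival copulas that a vector of continuous lifetimes can have after a Bernoulli shock independent of it. In non-degenerate models, the shocks follow a one-parameter law and the lifetimes are governed by an exponential generator with a periodic factor. For mutually independent shocks, we found the exact exponential rate at which this factor ceases to affect large systems with a common survival probability. We also found the exact order of the dependence allowed by an approximate fit. Two problems remain open here: the order of $\Omega(\eps)$ for dependent shocks, and the classification when each shock is only separately independent of the lifetimes.

\end{document}
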